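# Merging Median kd-trees: A Tight Θ(n log log m) Comparison Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic kd-trees are commonly kept balanced by taking trees apart and rebuilding from scratch. We determine how much of this work is necessary. We consider exact-median kd-trees with cyclic splitting dimensions, in any fixed dimension $d\ge2$, stored without auxiliary data. Given two such trees on at most $n$ and at most $m$ points, where $4\le m\le n$, we compute the tree of their union deterministically in $O(n\log\log m)$ work and $O(\log^2n)$ depth. The same bounds hold for removing $m$ marked points.

The work bound is optimal in the comparison model. Once $m$ exceeds a constant, both operations require $\Omega(n\log\log m)$ tests in the worst case, even for randomized algorithms that may ask arbitrary yes/no questions about the input. Thus median kd-trees can be merged faster than they can be built but, unlike sorted lists and planar Delaunay triangulations, not with linearly many comparisons. The lower bound comes from a construction in which the disagreement between two trees performs a random walk.

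## I. Introduction

The kd-tree [1] is a standard index for low-dimensional points. Rotations do not apply to it, so its dynamic versions rely on rebuilding. The BDL-tree of Yesantharao, Wang, Dhulipala, and Shun [2] keeps static kd-trees of exponentially growing sizes. It combines several of them by collecting their points and running the construction algorithm again. The rebuilding baseline in [2] keeps a single median tree and reconstructs it after every batch. In both cases the old trees are discarded, and a new tree on $n$ points costs $\Theta(n\log n)$ work.

In one dimension this would be wasteful, since sorted lists merge in linear time. We therefore ask: *can kd-trees be merged instead of rebuilt, and at what cost?*

The difficulty is that moving one median changes the medians below it, which lie in other dimensions. Nor can we cheaply recover sorted lists from a tree. All small perturbations of a $2^i\times\dots\times2^i$ grid have the same kd-tree, so sorting the points of a given tree by one coordinate still takes $\Omega(n\log n)$ comparisons.

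We answer the question for exact-median trees with cyclic splitting dimensions, for every fixed $d\ge2$. Merging trees of at most $n$ and at most $m\le n$ points takes
$$\Theta(n\log\log m)$$
comparisons in the worst case, for all $m$ above a constant depending on $d$. The same is true for deleting $m$ marked points.

Our algorithm (Section IV) treats subtrees of the input as weighted objects and opens one only when it lies close to a median. It finds all but the bottom $O(\log\log m)$ levels of the new tree in linear work. Our lower bound (Section V) shows that the cost of the remaining levels cannot be avoided. It holds even when the inserted points form a sorted chain outside the bounding box of the old points. It also shows that auxiliary data permitting $O(n)$ comparisons must occupy $\Omega(n\log\log m)$ bits as $m$ grows.

In Section VI we apply these results to the structures of [2]. Inserting an unordered batch of $B\le n$ points into a single median tree takes $\Theta(n\log\log B+B\log B)$ comparisons, for $B$ above a constant. For insertion-only sequences, merging lowers the amortized work of the BDL-tree from $O(\log^2n)$ to $O(\log n\log\log n)$ per point, without changing what it stores.

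## II. Related Work

The logarithmic method is due to Bentley and Saxe [3]. The LSM-tree [4] uses a similar organization and merges sorted runs. For kd-trees, the Bkd-tree [5], the BDL-tree [2], and Brown's recent implementation [6] all construct each new tree from its points. Partial rebuilding [7] and the parallel Pkd-tree [8] relax the balance condition and reconstruct unbalanced subtrees, at $O(\log^2n)$ amortized work per update. Divided kd-trees [9] support faster updates, splitting, and concatenation by using a different partition. For merging median kd-trees themselves, we know of no earlier $o(n\log n)$ algorithm and no superlinear lower bound.

Sorted lists speed up construction. The grid method of Agarwal et al. [10] uses them to build many levels per pass. Van der Hoog et al. [11] build a planar kd-tree in $O(n\sqrt{\log n})$ expected time from both sorted orders and the permutation between them. A structure that stores these orders thus has other routes to fast rebuilding, at the price of $\Theta(n\log n)$ extra bits. Our algorithm receives only the trees.

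The analogous questions for planar Voronoi diagrams and Delaunay triangulations have linear answers. Kirkpatrick [12] merges two diagrams in linear time. Chazelle et al. [13] extract the triangulation of a marked subset in linear expected time.

Our algorithm borrows three ideas. Scanning only the points near a median comes from the grid method [10]. Bracketing an order statistic by the extremes of blocks is familiar from selection in sorted matrices [14]. We also use the classical bound on the number of kd-tree nodes met by an axis-parallel hyperplane [15].

## III. Preliminaries

Logarithms have base 2, and $[k]=\{1,\dots,k\}$. The dimension $d\ge2$ is fixed, and hidden constants depend on it. Coordinates in each dimension are distinct, which consistent tie-breaking ensures.

### A. Median kd-trees

The tree $K(P)$ has $P\subset\mathbb R^d$ at its root, which is at level 0. A node at level $t$ holding a set $A$ splits in dimension $1+(t\bmod d)$. It sends the $\lfloor|A|/2\rfloor$ smallest points left and the rest right. Splitting stops at single points. When convenient, we *pad* the tree to a complete binary tree by applying the same rule to singletons and empty sets.

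The shape of $K(P)$ depends only on $|P|$, so we represent it by the array of its points in leaf order. Splitting values and bounding boxes can be computed from this array in linear work.

### B. The Merge Problem

Let $4\le m\le n$. The input consists of $K(P)$, a marked subset $D\subseteq P$, and $K(I)$ for a set $I$ disjoint from $P$. We require $|P|\le n$ and $|I|+|D|\le m$. The output is $K(Q)$, where $Q=(P\setminus D)\cup I$.

### C. Computational Model

For upper bounds we use the work-depth model [16], and we access coordinates only through comparisons. On $q$ items, prefix sums and stable partitions take $O(q)$ work, and sorting takes $O(q\log q)$ work. Each has depth $O(\log q)$ [16], [17]. Sorting once per dimension and then partitioning level by level builds a median tree in $O(q\log q)$ work and $O(\log^2q)$ depth.

For lower bounds we use decision trees. A *test* is an arbitrary yes/no question about the input. A leaf lists the input positions in their output order. A randomized algorithm is a distribution over decision trees.

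We write $\operatorname{Ent}$ for Shannon entropy and use two standard facts [18]. The entropy of the leaf reached in a binary tree is at most the expected number of tests. By Fano's inequality, if a variable with at most $N$ values can be guessed from the leaf with error probability $\varepsilon$, then its entropy given the leaf is at most $1+\varepsilon\log N$.

## IV. Parallel Merging

### A. The Algorithm

Let $R=K(P)$, $R'=K(I)$, and $T=K(Q)$, all padded to height $h=\lceil\log n\rceil+1$. A node at level $t$ holds at most $N_t=2^{h-t}$ points. Set
$$\lambda(t)=\Big\lceil\frac{h+t}2\Big\rceil,\qquad \ell=\lceil4d^3\log\log m\rceil,\qquad t^*=\max(0,h-\ell).$$

A *bundle* is the set of unmarked points below a node of $R$ or $R'$. To *unpack* a bundle is to replace it by its points, which are then *loose*. An *item* is a nonempty bundle or a loose point, and its *weight* is its number of points. Its *interval* $[\mathrm{lo},\mathrm{hi}]$ is its extent in the current splitting dimension.

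**Algorithm 1: Parallel kd-tree Merge**

```
Merge(R, R'):
1  Compute the weight and bounding box of every bundle.
   Pack the unmarked points so that bundles are subarrays.
2  Give the root of T all nonempty bundles at level λ(0).
3  For t = 0, ..., t*-1, in parallel over nodes v at level t:
4     Call Split(v). Replace each remaining bundle by the
      nonempty bundles it contains at level λ(t+1).
5  In parallel over nodes v at level t*, unpack all bundles
   of v and build the subtree of v from scratch.

Split(v):
6  Let r be half the total weight at v, rounded down.
   If r = 0, send all items right and return.
7  a  = least z such that items with lo ≤ z weigh at least r.
   a' = least z such that items with hi ≤ z weigh at least r.
8  Unpack every bundle whose interval meets [a, a'].
9  Sort the items by lo. Send the prefix of weight r left
   and the remaining items right.
```

Algorithm 1 builds $T$ from the top down. Each node at level $t$ has a list of items that partitions its points, and its bundles have at most $\sqrt{N_t}$ points each. Line 7 brackets the median using sorting and prefix sums. Line 8 opens the bundles that might straddle it. Line 4 refines the surviving bundles by at most one level, and loose points stay loose. Line 5 finishes the small subtrees directly.

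Let $W(v)$ be the maximum, over $z\in\mathbb R$, of the total weight of bundles whose intervals contain $z$ when Split$(v)$ is called.

**Lemma 1.** *Split$(v)$ performs the exact median split and unpacks at most $3W(v)$ points.*

*Proof.* Assume $r>0$, and let $z^*$ be the $r$-th smallest coordinate at $v$. The items containing the $r$ smallest points have $\mathrm{lo}\le z^*$, so $a\le z^*$. At least $r$ points have coordinate at most $a'$, so $z^*\le a'$. After line 8, no bundle's interval contains $z^*$. The items with $\mathrm{lo}\le z^*$ therefore hold exactly the $r$ smallest points.

Bundles whose intervals contain $a$ or $a'$ weigh at most $2W(v)$. Any other unpacked bundle has its interval inside $(a,a')$, which requires $a<a'$. The items with $\mathrm{hi}<a'$ weigh less than $r$. Those with $\mathrm{hi}\le a$ weigh at least $r-W(v)$, since an item with $\mathrm{lo}\le a<\mathrm{hi}$ is a bundle whose interval contains $a$. So the bundles inside $(a,a')$ weigh at most $W(v)$. ∎

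### B. Comparing the Old and New Trees

We need two tools to bound $W(v)$. The first limits how many old nodes contribute to the new nodes of a level. All that matters is that the overhead is polynomial in the number of levels.

**Lemma 2.** *Take two padded median trees, or subtrees of such trees, whose roots split in the same dimension. The number of pairs of nodes, one from level $\tau$ of each, that share a point is $O(2^\tau(\tau+1)^{d^2})$.*

*Proof.* Choose $\Lambda$ so that all coordinates exceed $-\Lambda$. Give the first root the cell $(-\Lambda,\infty)^d$ and the second root the cell $(-\Lambda-1,\infty)^d$. Realize each split by a cut inside its cell, with all cut values distinct and greater than $-\Lambda$. It suffices to count intersecting pairs $(u,v)$ of open cells, with $u$ from the first tree and $v$ from the second.

The *type* of such a pair is the set $S\subseteq[d]$ of dimensions in which $u$ has the larger lower endpoint. Let $F_S(s,t)$ count the pairs of type $S$ with $u$ at level $s$ and $v$ at level $t$. Let $\rho_S(s)$ count the levels among $0,\dots,s-1$ that split in a dimension of $S$. With $\bar S=[d]\setminus S$, put
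$$f_S(s,t)=F_S(s,t)\,2^{-\rho_S(s)-\rho_{\bar S}(t)}.$$
Let $\mu_k$ be the maximum of 1 and all $f_S(s,t)$ with $|S|=k$ and $0\le s,t\le\tau$.

In a pair of type $\emptyset$, the lower corner of $v$ lies in $u$, so $v$ determines $u$. Hence $\mu_0=1$, and likewise $\mu_d=1$. When $t=0$, every pair has type $[d]$, so $f_S(s,0)\le1$. When $s=0$, type $S$ forces the path to $v$ to turn left at every split in a dimension of $S$, so $f_S(0,t)\le1$.

Now let $|S|=k$ with $0<k<d$, and split $u$ in dimension $j$. If $j$ is in the type of $(u,v)$, any child that meets $v$ keeps that type. Otherwise at most one child keeps the type, and at most one adds $j$ to it. Thus
$$F_S(s+1,t)\le\begin{cases}F_S(s,t),&j\notin S,\\ 2F_S(s,t)+F_{S\setminus\{j\}}(s,t),&j\in S.\end{cases}$$
Since $\rho_{\{j\}}(t)-\rho_{\{j\}}(s)\le(t-s)/d+1$, this and the symmetric argument give
$$f_S(s+1,t)\le f_S(s,t)+\mu_{k-1}2^{(t-s)/d},$$
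$$f_S(s,t+1)\le f_S(s,t)+\mu_{k+1}2^{(s-t)/d}.$$

For $s,t\ge1$, we can reach $(s,t)$ from either $(s-1,t)$ or $(s,t-1)$. The two increments have product $2^{2/d}\mu_{k-1}\mu_{k+1}$, so one of them is at most $2\sqrt{\mu_{k-1}\mu_{k+1}}$. Following the cheaper choice backwards, we reach $s=0$ or $t=0$ within $2\tau$ steps. Therefore
$$\mu_k\le(4\tau+1)\sqrt{\mu_{k-1}\mu_{k+1}}.$$
This says that $\log\mu_k-k(d-k)\log(4\tau+1)$ is convex in $k$. It vanishes at $k=0$ and $k=d$, so it is never positive. Hence $F_S(\tau,\tau)\le2^\tau(4\tau+1)^{d^2}$ for each of the $2^d$ types. ∎

The second tool shows that a small batch changes little near the root. Nodes of $R$ and $T$ *correspond* if the same sequence of left and right turns leads to them. A point of $Q$ is *displaced at level $s$* if it is absent from the node of $R$ corresponding to its level-$s$ node in $T$.

**Lemma 3.** *At most $2m\cdot2^s$ points are displaced at level $s$.*

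*Proof.* Let corresponding nodes hold sets $A$ and $B$, with left parts $A_0,B_0$ and right parts $A_1,B_1$. Both nodes split at a threshold in the same dimension, so all common points that change sides do so in the same direction. By symmetry, suppose $|A_0\cap B_1|=c$ and $A_1\cap B_0=\emptyset$. Then
$$|A_0|-|B_0|\ge c-|B\setminus A|,\qquad |B_1|-|A_1|\ge c-|A\setminus B|.$$
The left sides sum to $(|B|\bmod2)-(|A|\bmod2)$, which is at most $\big||A|-|B|\big|$. Hence
$$|A_0\triangle B_0|+|A_1\triangle B_1|=|A\triangle B|+2c\le2|A\triangle B|+\big||A|-|B|\big|.$$

The size of each node is nondecreasing in the size of the root. So the last terms sum over a level to $\big||P|-|Q|\big|\le m$. The total symmetric difference $\Delta_s$ at level $s$ thus satisfies $\Delta_0\le m$ and $\Delta_{s+1}\le2\Delta_s+m$. This gives $\Delta_s<2m\cdot2^s$. ∎

### C. Work and Depth

**Theorem 1.** *For fixed $d\ge2$ and $4\le m\le n$, Algorithm 1 solves the merge problem deterministically in $O(n\log\log m)$ work and $O(\log^2n)$ depth. Lines 1–4 take $O(n)$ work.*

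*Proof.* Correctness follows from Lemma 1. We first show that, for every $t<t^*$,
$$\sum_{v\text{ at level }t}W(v)=O\big(n(\log m)^{d^2}N_t^{-1/(2d)}\big).\tag{1}$$

Fix an input node $u$ at level $t$ and an axis-parallel hyperplane, and put $\delta=\lambda(t)-t$. At least $\delta/d-1$ of the next $\delta$ levels split parallel to the hyperplane. At such a split, the hyperplane meets the bounding box of at most one child. So the level-$\lambda(t)$ bundles below $u$ whose boxes it meets weigh at most
$$2N_t2^{-\delta/d}\le2N_t^{1-1/(2d)}.\tag{2}$$

Let $t_0=\max(0,h-2\lceil\log m\rceil)$. If $t_0=0$, then $t=O(\log m)$. Apply Lemma 2 to $(R,T)$ and $(R',T)$. There are $O(2^t(\log m)^{d^2})$ pairs $(u,v)$ in which $u$ contributes a bundle to $v$. Multiplying by (2) gives (1).

If $t_0>0$, put $s=\min(t,t_0)$. Then $N_s\ge m^2$ and $N_s\ge N_t$. In each bundle, either all points or none are displaced at level $s$. By Lemma 3, the displaced bundles weigh at most
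$$2m\cdot2^h/N_s=O(nN_t^{-1/2})$$
in total. Every other bundle at $v$ lies below a level-$t$ node $u$ of $R$ such that the level-$s$ ancestors of $u$ and $v$ correspond. Apply Lemma 2 to these $2^s$ pairs of subtrees, with $\tau=t-s\le2\lceil\log m\rceil$. Again there are $O(2^t(\log m)^{d^2})$ pairs $(u,v)$, and (1) follows.

By Lemma 1 and a geometric sum over earlier levels, the right side of (1) also bounds the number of loose points handled at level $t$. The number of bundles and nodes at that level is $O(2^{\lambda(t)})=O(nN_t^{-1/2})$. Each node sorts at most $N_t$ items, at $O(\log N_t)$ work per item. Writing $N_t=2^i$, the total work of lines 3–4 is
$$O\Big(n(\log m)^{d^2}\sum_{i>\ell}i\,2^{-i/(2d)}\Big)=O\big(n(\log m)^{d^2}2^{-\ell/(4d)}\big)=O(n).$$
Lines 1–2 take linear work. Line 5 builds trees of at most $2^\ell$ points each, for $O(n\ell)=O(n\log\log m)$ work in total.

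Lines 1–2 and each of the $O(\log n)$ iterations have depth $O(\log n)$. Line 5 has depth $O(\log^2n)$. ∎

## V. Lower Bound

We grow two systems of cuts, a *column tree* and a *row tree*, and choose the points afterwards so that all cuts are exact medians. Where $k$ columns cross $k$ rows, there are $k!$ ways to place one point in each column and each row, and neither tree alone distinguishes them. We will make $k$ large for most cells. A small batch of updates will then force an algorithm to relate one tree to the other.

### A. Blocks

Let $x$ and $y$ be consecutive dimensions in the cyclic order. We call the cells of the column tree *columns* and those of the row tree *rows*.

A *$k$-block* consists of $k$ distinct columns $V_1,\dots,V_k$ and $k$ distinct rows $H_1,\dots,H_k$, all at the same level, such that
$$X_a\times Y_b\times Z\subseteq V_a\cap H_b\qquad\text{for all }a,b\in[k].$$
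Here $X_1<\dots<X_k$ are disjoint $x$-intervals, $Y_1<\dots<Y_k$ are disjoint $y$-intervals, and $Z$ is a box in the other dimensions. All are nonempty, bounded, and open. We omit $Z$ when $d=2$.

A *stage* is a run of $2d$ consecutive levels, so it splits every dimension twice. In one stage we can cut a cell into a $4\times\dots\times4$ grid at any three interior values per dimension, using the middle value first.

The next lemma turns a $k$-block with $k\ge2$ into blocks of the following sizes:
$$\begin{pmatrix}k-1&k&k&k+1\\k&k&k&k\\k&k&k&k\\k+1&k&k&k-1\end{pmatrix}.$$
The idea is to shift block boundaries by one column along the top and bottom of this array, and by one row along its sides. Each corner gains or loses a column together with a row, so no cell is left unmatched.

**Lemma 4.** *The columns and rows of a $k$-block can be cut for one stage so that the resulting cells are partitioned into $4^d$ blocks. If $k=1$, all of these have size 1. If $k\ge2$, one eighth have size $k+1$, one eighth have size $k-1$, and the rest have size $k$.*

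*Proof.* Use order-preserving local coordinates in which $X_a=(4a-4,4a)$ and $Y_b=(4b-4,4b)$. Put $(e_0,e_1,e_2,e_3)=(1,0,0,-1)$ if $k\ge2$, and put all $e_i=0$ if $k=1$.

Let $\sigma_a=1$ for $a\le\lceil(k+1)/4\rceil$, and let $\sigma_a=-1$ otherwise. For $k\ge2$ we have $\lceil3k/4\rceil>\lceil(k+1)/4\rceil$, and hence
$$\sigma_{\lceil\beta/4\rceil}=1\ \text{ if }\beta\le k+1,\qquad \sigma_{\lceil\beta/4\rceil}=-1\ \text{ if }\beta\ge3k.\tag{3}$$

We make the following cuts:

- Cut $V_a$ at $x=4a-3,\,4a-2,\,4a-1$ and at $y=jk+\sigma_a/3$ for $j=1,2,3$.
- Cut $H_b$ at $y=4b-3,\,4b-2,\,4b-1$ and at $x=ik+\sigma_b/3$ for $i=1,2,3$.
- In every other dimension, cut all these cells at the values that quarter $Z$.

Fix one of the $4^{d-2}$ resulting parts $Z'$ of $Z$. Over $Z'$, the new columns are $V(\alpha,j)$ for $\alpha\in[4k]$ and $j\in\{0,1,2,3\}$. This is the part of $V_{\lceil\alpha/4\rceil}$ that covers the $x$-interval $(\alpha-1,\alpha)$ and lies above exactly $j$ of its $y$-cuts. Define the new rows $H(\beta,i)$ symmetrically.

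For $i,j\in\{0,1,2,3\}$, let $L(i,j)$ be the set of $\alpha\in[4k]$ satisfying
$$\alpha>ik+e_j\ \text{ if }i>0,\qquad \alpha\le(i+1)k+e_j\ \text{ if }i<3.$$
For fixed $j$ these four sets partition $[4k]$, and $|L(i,j)|=k+e_ie_j$.

Block $(i,j)$ takes the columns $V(\alpha,j)$ with $\alpha\in L(i,j)$ and the rows $H(\beta,i)$ with $\beta\in L(j,i)$. Every new cell is used exactly once, and the sizes are as claimed. The intervals of this block are
$$X'_\alpha=\Big(\alpha-\frac{2+e_j}3,\ \alpha-\frac{1+e_j}3\Big),\qquad Y'_\beta=\Big(\beta-\frac{2+e_i}3,\ \beta-\frac{1+e_i}3\Big).$$

We check that $X'_\alpha\times Y'_\beta\times Z'\subseteq H(\beta,i)$. Containment in $V(\alpha,j)$ is symmetric. Since $Y'_\beta\subseteq(\beta-1,\beta)$, only the $x$-cuts matter. Put $\sigma=\sigma_{\lceil\beta/4\rceil}$.

If $i>0$, the row begins at $ik+\sigma/3$, and the left end of $X'_\alpha$ is at least $ik+(2e_j+1)/3$. If $i<3$, the row ends at $(i+1)k+\sigma/3$, and the right end of $X'_\alpha$ is at most $(i+1)k+(2e_j-1)/3$. It therefore suffices that
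$$2e_j-1\le\sigma\le2e_j+1.$$
This is automatic when $e_j=0$. If $e_j=1$, then $\beta\in L(0,i)$, so $\beta\le k+1$ and (3) gives $\sigma=1$. If $e_j=-1$, then $\beta\in L(3,i)$, so $\beta\ge3k$ and (3) gives $\sigma=-1$. ∎

### B. Clusters

Start with an open unit cube. Its two halves in dimension $x$ are the initial columns, and its two halves in dimension $y$ are the initial rows. They form a 2-block. Let both trees continue with the dimension after $y$, and apply Lemma 4 to every block for $g\ge1$ stages. This produces $4^{dg}$ blocks, with $M=2\cdot4^{dg}$ final columns and $M$ final rows in total.

A *configuration* chooses a permutation $\pi$ of $[k]$ for each final $k$-block. Its *cluster* has one point in $X_a\times Y_{\pi(a)}\times Z$ for each block and each $a\in[k]$, with distinct coordinates.

Every final column and every final row contains exactly one point. Hence, in every configuration, all cuts of both trees are exact median splits. Different configurations give different bijections between final columns and final rows.

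**Lemma 5.** *The logarithm of the number of configurations is at least $\frac M2\big(\frac12\log g-4\big)$.*

*Proof.* Follow a uniformly random sub-block at each stage, and let $\xi_t+1$ be its size after $t$ stages. The quantity to be bounded is $4^{dg}\,\mathbb E[\log((\xi_g+1)!)]$.

By Lemma 4, $\xi_t$ starts at 1 and is absorbed at 0. While positive, it moves up or down by one with probability $1/8$ each. It is therefore a martingale, and $\mathbb E\xi_g=1$.

Let $p=\Pr[\xi_g>0]$, let $r=\lceil\sqrt g/2\rceil$, and let $\tau$ be the first time the walk is in $\{0,r\}$. Optional stopping for $\xi_t$ and $\xi_t^2-t/4$ gives $\Pr[\xi_\tau=r]=1/r$ and $\mathbb E\tau=4(r-1)$. By Markov's inequality,
$$p\le\frac1r+\frac{4(r-1)}g\le\frac4{\sqrt g}.$$

Conditioned on being positive, $\xi_g$ has mean $1/p$. With $0\log0=0$, Jensen's inequality gives
$$\mathbb E[\xi_g\log\xi_g]\ge\log(1/p)\ge\tfrac12\log g-2.$$
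The lemma follows because $\log((\xi+1)!)\ge\xi\log\xi-2\xi$. ∎

### C. Hard Batches

We now place many clusters along a diagonal. Shifting all ranks by $M/2$ will switch every cluster from its row tree to its column tree at once.

**Theorem 2.** *For every fixed $d\ge2$ there is a constant $m_0$ such that the following holds for $m_0\le m\le n$. Any randomized algorithm that solves every instance of the merge problem with probability at least $2/3$ makes $\Omega(n\log\log m)$ tests in expectation on some instance. This holds separately for insertions ($D=\emptyset$) and for deletions ($I=\emptyset$).*

*Proof.* Let $g$ be the largest integer with $4^{dg}\le m/16$, so that $g=\Theta(\log m)$. Put $M=2\cdot4^{dg}$. Let $n_0$ be the largest power of two not exceeding $n/2$. Since $2M\le n/4<n_0$, the number $\gamma=n_0/(2M)$ is a power of two greater than 1. Take $x$ to be the splitting dimension at level $\log\gamma$, and $y$ to be the next one.

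Write $A\prec B$ if every point of $A$ is smaller than every point of $B$ in all dimensions. A *chain* is a sequence of points increasing in all dimensions. Let $U$ be the union of sets arranged as
$$G_0\prec G_1\prec A_1\prec G_2\prec G_3\prec A_2\prec\dots\prec G_{2\gamma-1}\prec A_\gamma\prec G_{2\gamma}.$$
Each $G_i$ is a fixed chain of $M/2$ points. Each $A_i$ is a translated cluster with its own configuration. Thus $|U|=n_0+M/2\le n$.

Let $\mathcal F$ be the set of all $\gamma$-tuples of configurations. By Lemma 5,
$$\log|\mathcal F|\ge\frac{n_0}4\Big(\frac12\log g-4\Big)=\Omega(n\log\log m).\tag{4}$$

Consider $P_0=U\setminus G_{2\gamma}$ and $P_1=U\setminus G_0$. Each has $n_0$ points. In both trees, the first $\log\gamma$ levels split at ranks divisible by $2M$, and these fall between the displayed sets.

In $K(P_0)$, the $i$-th node at level $\log\gamma$ holds $G_{2i-2}\cup G_{2i-1}\cup A_i$. Its $x$-split separates the chains from $A_i$. The following $y$-split divides $A_i$ into its two initial rows. From there on, $K(P_0)$ follows the row tree of $A_i$. The point in each final row therefore has a leaf position that does not depend on the configurations.

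In $K(P_1)$, the $i$-th node holds $G_{2i-1}\cup A_i\cup G_{2i}$. Its $x$-split divides $A_i$ into its two initial columns, each accompanied by one chain. The following $y$-splits separate off the chains. From there on, $K(P_1)$ follows the column tree of $A_i$. The point in each final column likewise has a fixed leaf position.

For $c\in\{0,1\}$, insert the missing chain into $K(P_c)$. This is a valid instance because $M/2\le m$. Let $\phi_c$ be the correct bijection from input positions to positions in $K(U)$. The composition $\phi_1^{-1}\circ\phi_0$ tells us which final row shares its point with which final column, so it determines all the configurations. For a uniformly random element of $\mathcal F$, we get
$$\operatorname{Ent}(\phi_0)+\operatorname{Ent}(\phi_1)\ge\log|\mathcal F|.$$
Fix $c$ with $\operatorname{Ent}(\phi_c)\ge\frac12\log|\mathcal F|$.

Now fix the algorithm's random choices. Suppose the resulting decision tree makes $q$ tests on average on these instances and errs with probability $\varepsilon$. Since $\phi_c$ takes at most $|\mathcal F|$ values, the two facts in Section III-C give
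$$\tfrac12\log|\mathcal F|\le q+1+\varepsilon\log|\mathcal F|.$$
The mean of $\varepsilon$ over the random choices is at most $1/3$. So the expected number of tests is at least $\frac16\log|\mathcal F|-1$, and (4) proves the insertion bound.

For deletions, start from $K(U)$ and mark the chain $U\setminus P_c$. This chain occupies fixed positions, in order, at one end of the leaf array. The correct output $K(P_c)$ therefore determines $\phi_c$, and the same argument applies. ∎

Any $s$ bits of auxiliary data about the input can be obtained with $s$ tests. An algorithm that receives such data and then makes $q$ tests must therefore have $s+q=\Omega(n\log\log m)$, however the data were precomputed.

## VI. Batch-Dynamic Updates

### A. A Single Median Tree

The rebuilding baseline of [2] needs the exact median tree after each batch. We can obtain it by building a tree on the batch and calling Algorithm 1.

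**Theorem 3.** *Let $d\ge2$ be fixed and $m_0\le B\le n$. An unordered batch of at most $B$ points can be inserted into a median tree of at most $n$ points in $O(n\log\log B+B\log B)$ work and $O(\log^2n)$ depth. Without auxiliary data, this work is worst-case optimal in the comparison model.*

*Proof.* Building the tree on the batch costs $O(B\log B)$ work, and Theorem 1 covers the merge. Theorem 2 gives the lower bound $\Omega(n\log\log B)$. If the batch is a shuffled chain, the output lists it in sorted order, which requires $\Omega(B\log B)$ comparisons. ∎

### B. The BDL-tree

A BDL-tree has a buffer of constant size $X$ and at most one static tree of each size $2^iX$. A batch insertion forms each new tree from smaller old trees and from *fresh* points, taken from the batch or the buffer [2].

We form a new tree of size $N\ge4$ in three steps. First, we build one tree on the fresh points together with the old trees of size at most $N/\log N$. Second, we merge the other old trees from smallest to largest. Third, we merge the two results. Smaller trees are built directly. The outcome is the same median tree that rebuilding would produce.

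**Theorem 4.** *For fixed $d\ge2$, inserting $n$ points in arbitrary batches into an initially empty BDL-tree with exact-median splits takes $O(n\log n\log\log n)$ total work by this procedure. Each batch has depth $O(\log^2n\log\log n)$.*

*Proof.* The small old trees contain at most $2N/\log N$ points. The first step thus costs $O(N)$, plus $O(\log n)$ per fresh point. The second step makes $O(\log\log N)$ merges of geometrically growing sizes. By Theorem 1, the last two steps take $O(N\log\log n)$ work and $O(\log^2n\log\log n)$ depth. Different new trees are formed in parallel. Each point is fresh at most once and moves to a larger tree $O(\log n)$ times, which gives the total work. ∎

The work improves on the $O(n\log^2n)$ bound of [2], while the depth is larger than the $O(\log n\log\log n)$ stated there.

## VII. Conclusion

For cyclic exact-median kd-trees in fixed dimension $d\ge2$, stored without auxiliary data, merging and batch deletion have worst-case comparison complexity $\Theta(n\log\log m)$. The old trees yield all but the last $O(\log\log m)$ levels of the new tree in linear work, and the remaining cost is information-theoretically necessary.

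These results are asymptotic, and we have neither tuned the constants nor implemented the algorithm. They do not cover spatial-median or widest-dimension splits. The lower bound also does not apply to word-RAM algorithms that extract many bits of an integer coordinate in one step.
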